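# Polymatroids and the worst-case conditional value-at-risk of independent losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest conditional value-at-risk, at every tail level $\epsilon\le 1/7$, of a sum of any number of independent losses with given means and variances, which may all differ. The formula extends to every marginal ambiguity set that fixes the mean and is closed under third-degree stochastic dominance. It rests on a sharp inequality for events of probability at least $6/7$ in product spaces. For means, variance bounds and optional lower bounds on the losses, the worst-case risk is a submodular function of the positions. Consequently, extended polymatroid inequalities describe its convex envelope in the 0–1 case, and the box-constrained mixed problem with $n$ binary variables reduces to at most $n+1$ convex problems.

**Keywords:** Conditional value-at-risk; Moment problems; Independence; Submodular functions

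## 1. Introduction

A planner who selects among risky projects seldom knows their loss distributions. Often only a few moments of each loss are available, together with the knowledge that the projects are independent. The planner then needs to know how large the risk of a portfolio can be, and whether this worst-case risk can be minimized over discrete choices.

Let $\ell_1,\dots,\ell_n$ be independent losses with means $\mu_i$ and variances $\sigma_i^2$. Atamtürk and Narayanan [4] study the objective

$$\mu x+\Omega\,\sigma(x),\qquad \sigma(x):=\Big(\sum_i\sigma_i^2x_i^2\Big)^{1/2}.\tag{1}$$

They show that on binary vectors it is submodular, has nested minimizers, and has a convex envelope given by extended polymatroid inequalities. They ask to which other functions these results extend. The same objective arises in risk pooling [17], and its polyhedral theory is developed further in [2,3,10].

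With $\Omega=\sqrt{(1-\epsilon)/\epsilon}$, function (1) is the worst-case value-at-risk [7] and the worst-case conditional value-at-risk (CVaR) [5] over all *uncorrelated* losses with the given moments. For *independent* losses, as in the capital budgeting model of [4], it is only an upper bound. In this paper we study the exact objective

$$f(x):=\sup\Big\{\mathrm{CVaR}_\epsilon\Big(\sum_i x_i\ell_i\Big):\ \ell_i\in\mathcal P_i\ \text{independent}\Big\},\qquad x\ge0,\tag{2}$$

where $\mathcal P_i$ is the set of laws allowed for loss $i$. Independence makes (2) a nonconvex problem in the joint law, so the usual duality for moment problems does not apply.

For $\epsilon\le1/7$ and a broad family of sets $\mathcal P_i$, we prove that (2) equals a separable allocation problem with a single constraint. For mean–variance information, with or without lower bounds on the losses, we then show that the polymatroid structure of (1) is present in the exact model as well. The range of $\epsilon$ does not depend on $n$ or on the data, and it contains every level used in [4].

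We mention the closest earlier work. Hoeffding [9] reduces moment problems for independent variables to laws with few atoms, which leaves a nonconvex problem whose dimension grows with $n$. Samuels' conjecture [15], on tail probabilities of nonnegative summands with given means, was recently proved by Ling [12]. It involves no variances.

Li and Prokhorov [11] state an analogue of Scarf's bound [16] for the expected excess of an independent sum. The two-point laws with a common range in our Corollary 1 are the ones they identify. Their derivation compares identically distributed summands and presents unequal moments as an extension; we know of no complete proof for that case. We use none of their statements. (The tail bound in their Proposition 1 decays like $t^{-4}$ for two summands, whereas rare jumps give order $t^{-2}$.)

For identically distributed losses, our key inequality concerns the sum of squared degrees of a dense uniform hypergraph. That problem was solved at all densities for graphs by Ahlswede and Katona [1], and recently for each fixed rank and sufficiently many vertices [20]. Portfolio selection requires unequal variances, and our proof uses no symmetry.

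Section 2 introduces the ambiguity sets. In Section 3 we prove the product-space inequality, and in Section 4 we use it to solve (2). Sections 5 and 6 treat 0–1 and mixed 0–1 optimization. Section 7 discusses the range of $\epsilon$.

## 2. Preliminaries

Throughout, $t_+:=\max\{t,0\}$ and

$$\kappa:=\frac{1-\epsilon}{\epsilon},\qquad \Lambda:=\log\frac1{1-\epsilon}.$$

For an integrable loss $L$, $\mathrm{CVaR}_\epsilon(L)$ is the mean of its upper $\epsilon$-tail [14]. Equivalently, it is the maximum of $\mathbf E[L(1-h)]/\epsilon$ over random variables $0\le h\le1$ with $\mathbf Eh=1-\epsilon$. Putting $g=h/(1-\epsilon)$ gives

$$\mathrm{CVaR}_\epsilon(L)=\mathbf EL+\kappa\max\Big\{\mathbf E[L(1-g)]:\ 0\le g\le\tfrac1{1-\epsilon},\ \mathbf Eg=1\Big\}.\tag{3}$$

The maximum is attained by a function of $L$.

Write $X'\preceq X$ if $\mathbf EX'=\mathbf EX$ and

$$\mathbf E(c-X')_+^2\le\mathbf E(c-X)_+^2\quad\text{for all }c\in\mathbb R.$$

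This is third-degree stochastic dominance [19] between variables with equal means.

**Definition 1.** A nonempty set $\mathcal P$ of integrable laws with a common mean $\mu$ is *admissible* if, whenever $X\in\mathcal P$ and $X'\preceq X$ takes at most two values, also $X'\in\mathcal P$.

For $d\ge0$ and $z>0$, let $X(d,z)$ equal $\mu-d$ with probability $e^{-z}$, and $\mu+d/(e^z-1)$ otherwise. It has mean $\mu$ and variance $d^2/(e^z-1)$. The *profile* of $\mathcal P$ is

$$D(z):=\sup\{d\ge0:X(d,z)\in\mathcal P\},\qquad D(0):=0.$$

We assume that all profiles are finite.

**Example 1.** The laws with mean $\mu$ and variance at most $\sigma^2$ form an admissible set, because $\mathbf E(c-X)_+^2-(c-\mu)^2\to\operatorname{Var}X$ as $c\to\infty$. The profile is

$$D(z)=\sigma\sqrt{e^z-1}.\tag{4}$$

A lower bound $X\ge b$ says that $\mathbf E(b-X)_+^2=0$. Adding it preserves admissibility and gives

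$$D(z)=\min\{\sigma\sqrt{e^z-1},\ \mu-b\}.\tag{5}$$

The second derivative of $\sqrt{e^z-1}$ has the sign of $e^z-2$. Hence (4) and (5) are concave on $[0,\log2]$.

**Example 2.** An upper bound on the lower semivariance defines an admissible set. So does a bound on $\mathbf EX^\alpha$ for $X\ge0$ and $1<\alpha<2$, since for $x\ge 0$ the function $x^\alpha$ is a positive multiple of

$$\int_0^\infty\big[(c-x)_+^2-c^2+2cx\big]c^{\alpha-3}\,dc.$$

Nonempty intersections of admissible sets are admissible.

**Lemma 1.** *Let $X$ have mean $\mu$, and let $g\ge0$ be a bounded random variable with $\mathbf Eg=1$ and $\mathbf Eg^2\le e^z$. If $d:=\mathbf E[X(1-g)]>0$, then $z>0$ and $X(d,z)\preceq X$.*

**Proof.** As $d>0$, $g$ is not constant, so $z>0$. Let $X'=X(d,z)$ and let $u$ be its larger value. By the Cauchy–Schwarz inequality,

$$c-\mu+d=\mathbf E[g(c-X)]\le e^{z/2}\big(\mathbf E(c-X)_+^2\big)^{1/2}.$$

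For $c\le u$ this gives $\mathbf E(c-X')_+^2=e^{-z}(c-\mu+d)_+^2\le\mathbf E(c-X)_+^2$.

For $c\ge u$, the function $\mathbf E(c-X')_+^2-(c-\mu)^2$ is constant. The same function for $X$ is either identically infinite or has derivative $2\mathbf E(c-X)_+-2(c-\mu)\ge0$. So the inequality persists beyond $u$. □

Taking $X=X(d,z)$, and $g$ equal to $e^z$ times the indicator of its smaller value, shows that the profile of an admissible set is nondecreasing.

## 3. An inequality for product spaces

Lemma 1 reduces (2) to a question about the second moments of the marginals of $g$. The following theorem answers it.

**Theorem 1.** *Let $\omega_1,\dots,\omega_n$ be independent, and let $h(\omega_1,\dots,\omega_n)\in[0,1]$ have mean $Q\ge6/7$. Put $H_i:=\mathbf E[h\mid\omega_i]$. Then*

$$\prod_{i=1}^n\frac{\mathbf EH_i^2}{Q^2}\le\frac1Q.\tag{6}$$

*Equality holds when $h$ is the indicator of a product set.*

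The last assertion is a direct computation. To prove (6), we may assume that each $\omega_i$ takes finitely many values. Indeed, partition the $i$th factor into finitely many sets on which $H_i$ is nearly constant, average $h$ over the product cells, and pass to the limit.

Call a finite product probability space together with such a function $h$ a *system*. For a system define

$$N_i:=\frac{\mathbf EH_i^2}{Q^2},\qquad q_i:=\frac1{N_i},\qquad p_i:=1-q_i,\qquad\lambda:=\sum_ip_i,$$

$$\Psi:=\log Q+\sum_i\log N_i.$$

We must show that $\Psi\le0$. The functions $H_i-Q$ are projections of $h-Q$ onto mutually orthogonal subspaces. Bessel's inequality therefore gives the well-known additive bound (see, e.g., [8])

$$\lambda\le\sum_i(N_i-1)\le\frac{\operatorname{Var}h}{Q^2}\le\frac{1-Q}{Q}\le\frac16.\tag{7}$$

In particular, (6) holds for $n=1$.

**Lemma 2.** *For every system there is a system with the same number of factors, each having at most two points, whose value of $\Psi$ is no smaller.*

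**Proof.** Suppose that the law $\pi$ of $\omega_1$ has at least three atoms. Choose $\xi\ne0$, supported on these atoms, with $\sum_v\xi(v)=0$ and $\sum_v\xi(v)H_1(v)=0$. Keep $h$ fixed and consider $\pi+t\xi$ on the compact interval of $t$ for which it is a probability vector.

Along this interval $Q$ is constant, so (7) holds throughout. Also, $N_1$ is affine in $t$. For $j\ne1$ we have $N_j=1+\|\gamma_j\|_2^2$, where $\gamma_j:=H_j/Q-1$ is affine in $t$.

Put $\alpha_j:=N_j'/N_j$ and $\beta_j:=N_j''/N_j\ge0$. For $j\ne1$,

$$(N_j')^2=4\langle\gamma_j,\gamma_j'\rangle^2\le4\|\gamma_j\|_2^2\|\gamma_j'\|_2^2=2(N_j-1)N_j'',$$

that is, $\alpha_j^2\le2p_j\beta_j$.

Suppose that $\Psi$ attains its maximum at an interior point of the interval. There $\alpha_1=-\sum_{j\ne1}\alpha_j$, and so

$$0\ge\Psi''=\sum_{j\ne1}\beta_j-\sum_j\alpha_j^2\ge\sum_{j\ne1}\beta_j-2\Big(\sum_{j\ne1}|\alpha_j|\Big)^2\ge(1-4\lambda)\sum_{j\ne1}\beta_j.$$

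By (7), every $\beta_j$ vanishes. Then $\gamma_j$ is constant in $t$ for $j\neq1$, and $\alpha_1=0$, so $\Psi$ is constant.

In every case the maximum is attained at an endpoint, where $\pi+t\xi$ has fewer atoms. Repeating this step for all factors proves the lemma. □

**Proof of Theorem 1.** Suppose the theorem is false, and let $n\ge2$ be the least number of factors in a system with $\Psi>0$. By Lemma 2 and compactness, some system on $\{0,1\}^n$ maximizes $\Psi$ among all systems with $n$ factors. Fix it, and put $r_i:=\mathbf{Prob}(\omega_i=1)$.

*Step 1: nondegeneracy.* If $N_i=1$, averaging $h$ over $\omega_i$ gives a system with $n-1$ factors and the same $\Psi$, which is impossible. Hence $p_i>0$ and $0<r_i<1$. Label the two points so that $H_i(0)>H_i(1)$.

Next, $H_i(1)>0$. Otherwise $h$ vanishes when $\omega_i=1$, and $N_i=1/(1-r_i)$. Restricting to $\omega_i=0$ then replaces $Q$ by $Q/(1-r_i)\geq Q$ and leaves the other $N_j$ unchanged. This again gives a system with $n-1$ factors and the same $\Psi$.

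Let

$$\Delta_i:=h|_{\omega_i=0}-h|_{\omega_i=1},\qquad I_i:=\mathbf E\Delta_i>0,$$

so that $N_i=1+r_i(1-r_i)I_i^2/Q^2$. We claim that $\Delta_i\ge0$. If it is negative at some value of the other coordinates, replace the two corresponding values of $h$ by their average over $\omega_i$. This increases $I_i$ and leaves $Q$ and all $H_j$, $j\ne i$, unchanged, contradicting maximality.

*Step 2: normalization.* Define $Y_i:=1-q_iH_i/Q$. From $q_iN_i=1$ we obtain

$$\mathbf EY_i=\mathbf EY_i^2=p_i,\qquad\mathbf E[hY_i]=0.\tag{8}$$

Let $l_i<u_i$ be the values of $Y_i$ at $\omega_i=0$ and $\omega_i=1$. Then $u_i-l_i=q_iI_i/Q$, and $u_i<1$ by Step 1. The variance of $Y_i$ is

$$p_iq_i=r_i(1-r_i)(u_i-l_i)^2=(p_i-l_i)(u_i-p_i).$$

Since $0<u_i-p_i<q_i$, it follows that

$$l_i<0,\qquad-l_iu_i=p_i(1-l_i-u_i).\tag{9}$$

For every function $U$ of the coordinates other than $\omega_i$, we also get

$$\mathbf E[h(Y_i-p_i)U]=-r_i(1-r_i)(u_i-l_i)\,\mathbf E[\Delta_iU]=-Qp_i\,\frac{\mathbf E[\Delta_iU]}{I_i}.\tag{10}$$

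Put

$$S:=\sum_jY_j,\qquad S_i:=S-Y_i,\qquad m_i:=\frac{\mathbf E[\Delta_iS_i]}{I_i}.$$

We will derive incompatible upper and lower bounds on the largest $m_i$.

*Step 3: stationarity.* Keep $h$ fixed and vary $r_i$. We have $\partial Q/\partial r_i=-I_i$, and $\partial H_j/\partial r_i=-\mathbf E[\Delta_i\mid\omega_j]$ for $j\ne i$. Therefore

$$\frac{\partial\log\mathbf EH_i^2}{\partial r_i}=-\frac{I_i}Q(2-l_i-u_i),\qquad\frac{\partial\log\mathbf EH_j^2}{\partial r_i}=-\frac2Q\,\mathbf E[\Delta_i(1-Y_j)]\quad(j\ne i).$$

As $\Psi=\sum_j\log\mathbf EH_j^2-(2n-1)\log Q$, summation gives

$$\frac{\partial\Psi}{\partial r_i}=\frac{I_i}Q\,(2m_i+l_i+u_i-1).$$

The vector $r\in(0,1)^n$ maximizes $\Psi$ subject to the single constraint $Q\ge6/7$, whose gradient is nonzero. By the Karush–Kuhn–Tucker conditions, there is $\eta\ge0$ with

$$2m_i=1-l_i-u_i+\eta\quad\text{for all }i.\tag{11}$$

In particular, by (9),

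$$0<1-u_i<2m_i.\tag{12}$$

*Step 4: merging two factors.* For $i\ne j$, regard $(\omega_i,\omega_j)$ as a single factor. The resulting system has $n-1$ factors, so its value of $\Psi$ is nonpositive. Hence

$$\mathbf E\big[(\mathbf E[h\mid\omega_i,\omega_j])^2\big]/Q^2<N_iN_j.$$

Let $e_i:=(Y_i-p_i)/\sqrt{p_iq_i}$. Expanding in the orthonormal basis $1,e_i,e_j,e_ie_j$ shows that the left side equals $N_i+N_j-1+(\mathbf E[he_ie_j]/Q)^2$. Thus

$$(\mathbf E[he_ie_j]/Q)^2<(N_i-1)(N_j-1)=\frac{p_ip_j}{q_iq_j},$$

that is, $|\mathbf E[h(Y_i-p_i)(Y_j-p_j)]|<Qp_ip_j$. By (10), $\mathbf E[\Delta_iY_j]/I_i<2p_j$. Summing over $j\ne i$ yields

$$m_i<2(\lambda-p_i).\tag{13}$$

*Step 5: a second-moment identity.* Write $\mathbf E_hU:=\mathbf E[hU]/Q$. By (8), $\mathbf E_hY_j=0$ for all $j$. Since $(Y_j-l_j)(Y_j-u_j)=0$, equations (9) and (11) give

$$\mathbf E_hY_j^2=-l_ju_j=p_j(2m_j-\eta).$$

By (10),

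$$\mathbf E_h[Y_jS_j]=\mathbf E_h[(Y_j-p_j)S_j]=-p_jm_j.$$

Adding these identities over $j$ gives $\mathbf E_hS^2=\sum_jp_j(m_j-\eta)$. Now choose $i$ with $m_i$ largest. Then

$$\mathbf E_hS_i^2=\mathbf E_hS^2-2\mathbf E_h[Y_iS_i]-\mathbf E_hY_i^2=\sum_jp_jm_j-\eta(\lambda-p_i)\le\lambda m_i.\tag{14}$$

We next bound the same quantity from below. Under $\mathbf E_h$, the coordinates other than $\omega_i$ have density

$$\frac{(1-r_i)\Delta_i}{Q}+\frac{h|_{\omega_i=1}}{Q}$$

with respect to their original law. Both terms are nonnegative. Let their masses be $y$ and $1-y$, so that $1-y=H_i(1)/Q=(1-u_i)/q_i>0$.

The integral of $S_i$ against the first term is $ym_i$. Since $\mathbf E_hS_i=0$, its integral against the second is $-ym_i$. Applying the Cauchy–Schwarz inequality to each term, and then (12), gives

$$\mathbf E_hS_i^2\ge ym_i^2+\frac{y^2m_i^2}{1-y}=m_i^2\Big(\frac{q_i}{1-u_i}-1\Big)>m_i\Big(\frac{q_i}2-m_i\Big).\tag{15}$$

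By (14) and (15), $q_i<2\lambda+2m_i$. With (13), this gives $1<6\lambda-3p_i$, contradicting (7). □

## 4. The worst-case risk

We can now solve problem (2).

**Theorem 2.** *Let $0<\epsilon\le1/7$, and let $\mathcal P_1,\dots,\mathcal P_n$ be admissible sets with means $\mu_i$ and profiles $D_i$. For every $x\ge0$,*

$$f(x)=\mu x+\kappa R(x),\qquad R(x):=\sup\Big\{\sum_ix_iD_i(z_i):\ z\ge0,\ \sum_iz_i=\Lambda\Big\}.\tag{16}$$

**Proof.** Let $\ell_i\in\mathcal P_i$ be independent, and let $g=g(\ell_1,\dots,\ell_n)$ attain (3) for $L=\sum_ix_i\ell_i$. Put $g_i:=\mathbf E[g\mid\ell_i]$ and $d_i:=\mathbf E[\ell_i(1-g_i)]$. Then

$$\mathrm{CVaR}_\epsilon(L)=\mu x+\kappa\sum_ix_id_i.$$

Theorem 1, applied to $h=(1-\epsilon)g$, gives $\sum_i\log\mathbf Eg_i^2\le\Lambda$. Choose $z_i\ge\log\mathbf Eg_i^2$ with $\sum_iz_i=\Lambda$. If $d_i>0$, then $d_i\le D_i(z_i)$ by Lemma 1 and admissibility. If $d_i\le0$, the same bound is trivial. This proves the upper bound.

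Conversely, take a feasible $z$ and independent losses $\ell_i=X(d_i,z_i)\in\mathcal P_i$. If $z_i=0$, take $\ell_i=\mu_i$ and $d_i=0$. Generate $\ell_i$ from an event of probability $e^{-z_i}$ on which it equals $\mu_i-d_i$, with these events independent. Their intersection $B$ has probability $1-\epsilon$. Using $g=\mathbf 1_B/(1-\epsilon)$ in (3) gives $\mathrm{CVaR}_\epsilon(L)\ge\mu x+\kappa\sum_ix_id_i$. Now take the supremum over $d$ and $z$. □

For mean–variance information, the allocation problem reduces to one scalar equation.

**Corollary 1.** *Let $0<\epsilon\le1/7$, let $\mathcal P_i$ consist of the laws with mean $\mu_i$ and variance $\sigma_i^2$ (or at most $\sigma_i^2$), and let $x\ge0$ with $\sigma(x)>0$. For $w\ge2\max_i\sigma_ix_i$ put*

$$p_i(w):=\tfrac12\Big(1-\sqrt{1-4\sigma_i^2x_i^2/w^2}\Big).$$

*There is a unique $w$ with $\prod_i(1-p_i(w))=1-\epsilon$, and*

$$f(x)=\mu x+\frac{1-\epsilon}\epsilon\,w\sum_ip_i(w).\tag{17}$$

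*The supremum in (2) is attained when $x_i(\ell_i-\mu_i)=w(B_i-p_i(w))$, where the $B_i$ are independent Bernoulli variables with means $p_i(w)$.*

**Proof.** The product increases strictly with $w$, from at most $1/2$ towards $1$, so $w$ exists and is unique.

With variance bounds, the profiles are (4), and (16) is a concave problem. In terms of $p_i=1-e^{-z_i}$, its $i$th term is $\sigma_ix_i\sqrt{p_i/(1-p_i)}$. When $\sigma_ix_i>0$, the derivative of this term in $z_i$ is $\sigma_ix_i/(2\sqrt{p_i(1-p_i)})$. At $p_i=p_i(w)$ all these derivatives equal $w/2$, so this point is optimal. The $i$th term then equals $wp_i(w)$.

The laws in the proof of Theorem 2 attain this value and can be taken to have variances exactly $\sigma_i^2$. □

**Remark 1.** The inequalities $e^z-1\ge z$ and $\sum_i(e^{z_i}-1)\le e^\Lambda-1=1/\kappa$ give

$$\kappa\sqrt\Lambda\,\sigma(x)\le f(x)-\mu x\le\sqrt\kappa\,\sigma(x).\tag{18}$$

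The upper bound is the risk term of (1). It is strict as soon as two of the numbers $\sigma_ix_i$ are positive. The lower bound is approached by many equal positions. The ratio of the two bounds is $\sqrt{(e^\Lambda-1)/\Lambda}<1.04$. Thus, for $\epsilon\le1/7$, the risk term of (1) exceeds the exact one by less than 4%, however diversified the portfolio is.

Theorem 2 also yields the sharp form of Scarf's bound for pooled independent losses at high thresholds. Write $R_\epsilon$ for $R(\mathbf 1)$ with the profiles (4) at level $\epsilon$.

**Corollary 2.** *Let $\sigma^2=\sum_i\sigma_i^2$ and $t\ge3\sigma/2$. Over independent losses with means $\mu_i$ and variances $\sigma_i^2$,*

$$\sup\mathbf E\Big(\sum_i(\ell_i-\mu_i)-t\Big)_+=\sup_{0<\epsilon\le1/7}\{(1-\epsilon)R_\epsilon-\epsilon t\}.$$

**Proof.** For the centered sum $L$ we have $\mathbf E(L-t)_+=\sup_{0<\epsilon<1}\epsilon(\mathrm{CVaR}_\epsilon(L)-t)$. By Corollary 1, the levels $\epsilon\le1/7$ contribute the right side.

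By (3) and the Cauchy–Schwarz inequality, a level $\epsilon\ge1/7$ contributes at most $\sigma\sqrt{\epsilon(1-\epsilon)}-\epsilon t$. This function is nonincreasing on $[1/7,1)$, so it is at most $0.35\sigma-t/7$. By (18), the level $1/14$ contributes at least $0.248\sigma-t/14$, which is no smaller. □

## 5. 0–1 optimization

In this section and the next, assume that $\epsilon\le1/7$ and that the sets $\mathcal P_i$ are admissible, with profiles that are continuous and concave on $[0,\Lambda]$. This covers (4) and (5).

Since profiles are nondecreasing, the equation in (16) may be relaxed to $\sum_iz_i\le\Lambda$. Lagrangian duality then gives

$$R(x)=\min_{\theta\ge0}\Big\{\Lambda\theta+\sum_i\psi_i(x_i,\theta)\Big\},\qquad\psi_i(s,\theta):=\max_{0\le z\le\Lambda}\{sD_i(z)-\theta z\}.\tag{19}$$

The next proof is the standard argument that partial minimization preserves submodularity [18].

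**Proposition 1.** *The function $R$ is convex, nondecreasing and submodular on $\mathbb R^n_+$; that is,*

$$R(x\vee x')+R(x\wedge x')\le R(x)+R(x').$$

**Proof.** By (16), $R$ is a supremum of nondecreasing linear functions, which gives the first two claims. For $s\le s'$ and $\theta\le\theta'$, we claim that

$$\psi_i(s,\theta)+\psi_i(s',\theta')\le\psi_i(s',\theta)+\psi_i(s,\theta').\tag{20}$$

Let $z$ and $z'$ attain the two maxima on the left. Use $\max\{z,z'\}$ and $\min\{z,z'\}$ in the two maxima on the right. The gain is $(\theta'-\theta)(z'-z)$ if $z\le z'$, and $(s'-s)(D_i(z)-D_i(z'))$ otherwise. Both are nonnegative.

Now let $\theta$ and $\theta'$ attain (19) for $x$ and $x'$, labelled so that $\theta\le\theta'$. Use $\theta'$ for $x\vee x'$ and $\theta$ for $x\wedge x'$. Coordinates with $x_i\le x_i'$ contribute the same amount as before. By (20), the others contribute no more. □

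Identify sets with their indicator vectors, and let

$$EP_f:=\{\pi\in\mathbb R^n:\pi(S)\le f(S)\text{ for all }S\subseteq\{1,\dots,n\}\}.$$

For a submodular set function with $f(\emptyset)=0$, the convex envelope on $[0,1]^n$ is $\max\{\pi x:\pi\in EP_f\}$, and the greedy algorithm computes this maximum [6,13]. Theorem 2 and Proposition 1 therefore give the counterpart of Theorem 1 of [4].

**Theorem 3.** *Under the assumptions of this section, the worst-case risk (2) is submodular, and*

$$\operatorname{conv}\{(x,t)\in\{0,1\}^n\times\mathbb R:f(x)\le t\}=\{(x,t):0\le x\le\mathbf 1,\ \pi x\le t\text{ for all }\pi\in EP_f\}.$$

*Separation requires one sort and $n$ evaluations of $f$.*

**Remark 2.** By (19), for any nonempty $\mathcal F\subseteq\{0,1\}^n$,

$$\min_{x\in\mathcal F}f(x)=\min_{\theta\ge0}\Big\{\kappa\Lambda\theta+\min_{x\in\mathcal F}\sum_i\big(\mu_i+\kappa\psi_i(1,\theta)\big)x_i\Big\}.$$

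So the constrained robust problem is a one-parameter family of linear problems over the same feasible set.

## 6. Mixed 0–1 optimization

Now consider $n$ binary positions $x$ and $m$ continuous positions $y$ in $n+m$ independent losses, with mean vectors $\mu$ and $\nu$. By Theorem 2, the robust problem is

$$\min\{f(x,y)=\mu x+\nu y+\kappa R(x,y):\ x\in\{0,1\}^n,\ y\in[0,1]^m\}.\tag{21}$$

**Proposition 2.** *The sets $S(\theta):=\{i\le n:\mu_i+\kappa\psi_i(1,\theta)<0\}$, $\theta\ge0$, are nested, and one of them is the support of $x$ in an optimal solution of (21). Hence (21) reduces to at most $n+1$ convex problems in $y$.*

**Proof.** Each $\psi_i(1,\theta)$ is nonincreasing in $\theta$, so the sets are nested. Let $(x,y)$ be optimal and let $\theta$ attain (19) at this point. With $y$ and $\theta$ fixed, the objective is linear in the binary vector $x$ and is minimized by the indicator of $S(\theta)$. Convexity in $y$ follows from Proposition 1. □

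The conic inequalities of [4] have a counterpart as well. For $T\subseteq\{1,\dots,m\}$, let $\chi_T$ be its indicator vector, and let $y_T$ agree with $y$ on $T$ and vanish elsewhere. Define the submodular set function

$$f_T(x):=\mu x+\kappa\big(R(x,\chi_T)-R(0,\chi_T)\big).$$

**Proposition 3.** *The convex inequality*

$$\pi x+\n y+\kappa R(0,y_T)\le t\tag{22}$$

*is valid for the epigraph of $f$ over $\{0,1\}^n\times[0,1]^m$ if and only if $\pi\in EP_{f_T}$.*

**Proof.** By monotonicity, and by submodularity applied to $(x,y_T)$ and $(0,\chi_T)$,

$$R(x,y)\ge R(x,y_T)\ge R(0,y_T)+R(x,\chi_T)-R(0,\chi_T).$$

This proves validity for $\pi\in EP_{f_T}$. Conversely, at $y=\chi_T$ and $t=f(x,\chi_T)$, inequality (22) reads $\pi x\le f_T(x)$. □

## 7. Final remarks

For $\epsilon\le1/7$, we have found the worst-case CVaR of independent losses over all admissible marginal sets. When the profiles are continuous and concave, the polymatroid description, the nested solutions and the mixed inequalities known for the bound (1) all hold for the exact objective.

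Some restriction on $\epsilon$ is necessary. Let $\epsilon>1/2$, and let $h$ be the indicator of the complement of a square of area $\epsilon$ in the corner of $[0,1]^2$. Put $a=\sqrt\epsilon$ and $b=\sqrt{1-\epsilon}$. Each $H_i$ has variance $a^3-a^4$, while a square of area $1-\epsilon$, for which (6) is tight, gives $b^3-b^4$. The difference is $(a-b)(1-a)(1-b)>0$. Hence (6) fails for every $0<Q<1/2$. Taking $\ell_i=-H_i$ in (3) shows that (16) fails for every $\epsilon>1/2$.

We conjecture that Theorems 1 and 2 hold for all $Q\ge1/2$ and $\epsilon\le1/2$, respectively. Our proof does not cover $1/7<\epsilon\le1/2$. The profiles (4) and (5) remain concave in that range, so the conjecture would extend Sections 5 and 6 without change.
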